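\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Vhat}{\widehat V_n}
\newcommand{\Sighat}{\widehat\Sigma_n}
\DeclareMathOperator{\tr}{tr}

\title{Covariance Estimation from an SGD Trajectory:\\
Short Proofs of the Minimax and Batch-Means Rates via Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{nihuo} that the asymptotic
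covariance of averaged stochastic gradient descent (SGD), with step sizes of
order $t^{-\alpha}$, is estimable from the trajectory at the minimax rate
$\Theta(n^{-(1-\alpha)/2})$. Squaring the update and summing shows that, in
their quadratic model, the normalized Gram matrix $G$ of the iterates is close
to half the inverse Hessian. This one estimate gives the lower bound, the rate
of their regression estimator, and the same rate for the inversion-free
estimator $4G^2$. Summing the update without squaring it gives their
batch-means rate $O(n^{-(1-\alpha)/3})$. The proofs use fourth moments and
orthogonality of martingale differences, and no mixing or concentration
theory. Read literally, the original upper bounds concern risks that can be
infinite. We prove this, and establish the rates with the omitted conditions
supplied.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $x^*$ minimize a strongly convex risk $F(x)=\E f(x,\zeta)$, and let
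$\bar x_n$ be the average of $n$ SGD iterates with step sizes
$\eta_t\asymp t^{-\alpha}$, $1/2<\alpha<1$. Inference about $x^*$ rests on the
limit theorem of \citet{ruppert} and \citet{polyak},
\[
 \sqrt n\,(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,V),
 \qquad V=H^{-1}SH^{-1},
\]
in which $H$ is the Hessian of $F$ at $x^*$ and $S$ is the covariance of the
stochastic gradient there. When second derivatives are unavailable, $V$ has to
be estimated from the iterates.

The main theorem of \citet[Theorems~5.3 and~5.4]{nihuo} says that the best
possible accuracy is $n^{-(1-\alpha)/2}$ for quadratic objectives with $S=I$,
and that regressing increments on iterates attains it. The crux is that the
Gram matrix of the iterates grows like $n^{1-\alpha}$ in every direction, which
is asserted there without proof. Their other principal result (Theorem~4.4 and
Corollary~4.7) is the rate $n^{-(1-\alpha)/3}$ for batch means.

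We obtain the Gram matrix directly. If $x_{t+1}=x_t-\eta_ty_t$, then
\[
 y_tx_t^\top+x_ty_t^\top
 =\eta_t\,y_ty_t^\top+\frac{x_tx_t^\top-x_{t+1}x_{t+1}^\top}{\eta_t}.
\]
Take $y_t=Hx_t+\xi_t$, sum over $t$, and divide by $T=\sum_t\eta_t$. The last
term nearly telescopes, and what remains is $HG+GH=I+O(T^{-1/2})$ for
$G=T^{-1}\sum_tx_tx_t^\top$. Hence $2G$ estimates $H^{-1}$ with error
$T^{-1/2}\asymp n^{-(1-\alpha)/2}$.

\paragraph{Contributions.}
\begin{enumerate}[(1)]
\item \textbf{Minimax rate from one lemma.} Lemma~\ref{lem:gram} makes the
computation above precise. Both the lower bound (Theorem~\ref{thm:lower}) and
the upper bound (Theorem~\ref{thm:minimax}) follow in a few lines.
\item \textbf{Trajectory regression.} The same lemma proves the rate of the
regression estimator (Theorem~\ref{thm:reg}). It also gives an extension to
nonquadratic objectives (Proposition~\ref{prop:general}), which Ni and Huo
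state in a remark without proof.
\item \textbf{Batch means.} One argument covers all their block exponents,
burn-in fractions and polynomial weights (Theorem~\ref{thm:bm}).
\item \textbf{Corrected statements.} We take the minimax supremum over Hessians
with spectrum in a fixed compact subinterval of $(0,\infty)$. We cut off the
regression estimator on an event of vanishing probability. For general
objectives we assume a bound on the stochastic gradient away from $x^*$.
Section~\ref{sec:discussion} shows that each of the three uncorrected
statements is false.
\end{enumerate}

\paragraph{Proof comparison.}
Table~\ref{tab:proofs} lists what replaces each part of the original argument.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:proofs}
\smallskip
\begin{tabular}{@{}p{.2\textwidth}p{.43\textwidth}p{.3\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{\citet{nihuo}} & \textbf{This paper}\\
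\midrule
Minimax upper bound & Eigenvalue bound (asserted), least squares, residual
covariance, expansion of an inverse & Square the estimate of
Lemma~\ref{lem:gram}\\
Minimax lower bound & Neumann series, chain rule for relative entropy,
Pinsker's inequality & First absolute moment of the log-likelihood ratio\\
Batch-means variance & Mixing coefficients, matrix Bernstein inequality for
dependent data & Martingale orthogonality\\
Batch-means bias & Stationary linear process, frozen step sizes, spectral
density, adiabatic correction & Telescoping and one recursion\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper outline.}
Sections~\ref{sec:setting} and~\ref{sec:bm} contain the definitions.
Section~\ref{sec:error} proves the basic moment bounds and the batch-means
rate. Section~\ref{sec:minimax} proves the minimax theorem, and can be read
immediately after Section~\ref{sec:lin}. Section~\ref{sec:related} credits
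earlier work, Section~\ref{sec:discussion} justifies the corrections, and
Section~\ref{sec:conclusion} lists what is left open.

\section{Setting and Assumptions}\label{sec:setting}

\subsection{Averaged SGD}

Fix $x_0\in\R^d$, $\eta_0>0$ and $\alpha\in(1/2,1)$. With i.i.d.\ samples
$\zeta_0,\zeta_1,\dots$, let
\[
 x_{t+1}=x_t-\eta_ty_t,\qquad y_t=\nabla f(x_t,\zeta_t),\qquad
 \eta_t=\eta_0t^{-\alpha}\quad(t\ge1),
\]
where $\E\nabla f(x,\zeta)=\nabla F(x)$. Put
\[
 \delta_t=x_t-x^*,\qquad \xi_t=\nabla f(x^*,\zeta_t),\qquad
 \bar x_n=\frac1n\sum_{t=1}^nx_t,\qquad
 \F_t=\sigma(\zeta_0,\dots,\zeta_{t-1}).
\]
The $\xi_t$ are i.i.d.\ and centered, with covariance $S$. An estimator is a
function of $x_0,\dots,x_n$ and the step sizes, so it may use
$y_0,\dots,y_{n-1}$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and
$\|X\|_p=(\E|X|^p)^{1/p}$. Thus $\opnorm{A}\le|A|$ and $|uv^\top|=|u||v|$.

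\subsection{Assumptions}

\begin{enumerate}[({A}1)]
\item \textbf{Strong convexity.} $F$ is $C^2$ and $\nabla^2F\succeq\mu I$,
where $\mu>0$.
\item \textbf{Lipschitz Hessian.}
$\opnorm{\nabla^2F(x)-\nabla^2F(x')}\le L|x-x'|$.
\item \textbf{Noise at the optimum.} $\|\xi_0\|_4\le\sigma$.
\item \textbf{Gradient growth.}
$\|\nabla f(x,\zeta)-\nabla f(x^*,\zeta)\|_4\le\Lambda|x-x^*|$.
\end{enumerate}
Ni and Huo assume (A1)--(A3), together with sub-Gaussian noise and
$\eta_0>1/(2\mu)$, neither of which we need. Condition (A4) holds automatically
in their quadratic model. For general objectives it takes the place of moment
bounds that they use but that do not follow from their assumptions; see
Remark~\ref{rem:A4}. It implies $H\preceq\Lambda I$.

\subsection{Conventions}

The symbols $\lesssim$ and $\asymp$, the generic constant $K$, and the word
``large'' involve only $d,\alpha,\eta_0,\mu,L,\sigma,\Lambda$, a bound on
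$|\delta_0|$, and the tuning constants of Section~\ref{sec:bm}.

We use three elementary facts. Martingale differences are orthogonal in $L^2$.
Expanding the fourth power gives $\E|\xi_1+\dots+\xi_k|^4\le3k^2\sigma^4$.
Finally, if $\mu\eta_t\le1$, then
\begin{equation}\label{eq:contract}
 q_{t+1}\le(1-\mu\eta_t)q_t+K\eta_t
 \quad\Longrightarrow\quad q_{t+1}\le\max(q_t,K/\mu).
\end{equation}

\section{The Batch-Means Estimator}\label{sec:bm}

Divide the positive integers into consecutive blocks
$B_m=\{s_m,\dots,s_{m+1}-1\}$ of lengths $a_m=\lfloor Cm^\beta\rfloor$. Let
$b\asymp n^{1/(\beta+1)}$ be the number of blocks completed by time $n$. Define
\[
 Y_m=\frac1{\sqrt{a_m}}\sum_{t\in B_m}(x_t-\bar x_n),\qquad
 \Sighat=\sum_{m=1}^bw_mY_mY_m^\top,
\]
with $Y_m=0$ if $B_m$ is empty. The weights are deterministic, sum to one, and
satisfy $0\le w_m\lesssim1/b$. This includes both choices of \citet{nihuo}:
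equal weights on the last $\lfloor\rho b\rfloor$ blocks with $\rho\in(0,1]$,
and $w_m\propto m^p$ with $p>0$.

Like them, we assume $\beta>\alpha/(1-\alpha)$, that is,
$\gamma:=\beta(1-\alpha)-\alpha>0$. Since $s_m\asymp m^{\beta+1}$ and
$\alpha(\beta+1)>(1-\alpha)(\beta+1)>1$, we have for large $m$
\begin{equation}\label{eq:scales}
 \frac{a_m}{s_m}\asymp\frac1m,\qquad
 \eta_{s_m}\lesssim\frac1m,\qquad
 \frac1{a_m\eta_{s_{m+1}}}\asymp m^{-\gamma}.
\end{equation}

\section{Error Analysis}\label{sec:error}

Throughout this section (A1)--(A4) are in force.

\subsection{Linearization and Telescoping}\label{sec:lin}

Write
\[
 y_t=H\delta_t+\xi_t+e_t+R_t,\qquad
 e_t=y_t-\nabla F(x_t)-\xi_t,\qquad R_t=\nabla F(x_t)-H\delta_t.
\]
Then $\E[e_t\mid\F_t]=0$ and $|R_t|\le L|\delta_t|^2/2$. The next lemma is
standard \citep[cf.][]{moulines}; we include its proof.

\begin{lemma}[Moments]\label{lem:mom}
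$\|\delta_t\|_4+\|y_t-\xi_t\|_4+\|e_t\|_4\lesssim\eta_t^{1/2}$ and
$\|R_t\|_2\lesssim\eta_t$.
\end{lemma}

\begin{proof}
By (A2) and (A4) it suffices to bound $q_t=\E|\delta_t|^4/\eta_t^2$. For any
vectors $\delta,y$,
\[
 |\delta-\eta y|^4\le|\delta|^4-4\eta|\delta|^2\langle\delta,y\rangle
 +8\eta^2|\delta|^2|y|^2+3\eta^4|y|^4.
\]
Given $\F_t$, the mean of $\langle\delta_t,y_t\rangle$ is at least
$\mu|\delta_t|^2$, and the $L^4$ norm of $y_t$ is at most
$\sigma+\Lambda|\delta_t|$. Therefore
\[
 (\eta_{t+1}/\eta_t)^2q_{t+1}
 \le(1-4\mu\eta_t+K\eta_t^2)q_t+K\eta_t(\sqrt{q_t}+1).
\]
Here $K\sqrt{q_t}\le\mu q_t+K^2/\mu$, and
$(\eta_t/\eta_{t+1})^2=1+o(\eta_t)$ because $\alpha<1$. So
\eqref{eq:contract} applies for large $t$, and $q_t$ is bounded.
\end{proof}

For any sequence $U_t$ of vectors or matrices,
\begin{equation}\label{eq:tele}
 \frac{U_t-U_{t+1}}{\eta_t}
 =\frac{U_t}{\eta_t}-\frac{U_{t+1}}{\eta_{t+1}}
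 +\theta_t\frac{U_{t+1}}{\eta_{t+1}},\qquad
 0\le\theta_t:=1-\frac{\eta_{t+1}}{\eta_t}\le\frac1{t+1}.
\end{equation}
For $U_t=\delta_t$ the left side is $y_t$. With $u_t=\delta_t/\eta_t$, this
gives
\begin{equation}\label{eq:linear}
 H\delta_t=-\xi_t+(u_t-u_{t+1})+r_t,\qquad r_t=\theta_tu_{t+1}-R_t-e_t.
\end{equation}
For $t\ge1$, Lemma~\ref{lem:mom} gives
$\|u_t\|_4\lesssim\eta_t^{-1/2}\lesssim\sqrt t$ and
$\|\theta_tu_{t+1}\|_4+\|R_t\|_2\lesssim t^{-1/2}$. As the $e_t$ are
orthogonal, every finite set $B$ of positive integers satisfies
\begin{equation}\label{eq:rem}
 \Bigl\|\sum_{t\in B}r_t\Bigr\|_2
 \lesssim\sum_{t\in B}t^{-1/2}+\Bigl(\sum_{t\in B}\eta_t\Bigr)^{1/2}.
\end{equation}
Summing \eqref{eq:linear} over $1\le t\le n$ now yields
\begin{equation}\label{eq:avg}
 \|\bar x_n-x^*\|_2\lesssim n^{-1/2},\qquad\text{and}\qquad
 \|\bar x_n-x^*\|_4\lesssim n^{-1/2}\ \text{ if }e_t\equiv R_t\equiv0.
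\end{equation}

\subsection{Block Decomposition}

Fix a constant $m_0$ such that \eqref{eq:scales} holds and
$\Lambda\eta_{s_m}\le1$ for $m\ge m_0$. For $m_0\le m\le b$, summing
\eqref{eq:linear} over $B_m$ gives $HY_m=-N_m+D_m+E_m$, where
\[
 N_m=\frac1{\sqrt{a_m}}\sum_{t\in B_m}\xi_t,\quad
 D_m=\frac{u_{s_m}-u_{s_{m+1}}}{\sqrt{a_m}},\quad
 E_m=\frac1{\sqrt{a_m}}\sum_{t\in B_m}r_t-\sqrt{a_m}\,H(\bar x_n-x^*).
\]
By \eqref{eq:scales}, \eqref{eq:rem}, \eqref{eq:avg} and $n\ge s_m$,
\begin{equation}\label{eq:sizes}
 \|N_m\|_4\lesssim1,\qquad\|D_m\|_4\lesssim m^{-\gamma/2},\qquad
 \|E_m\|_2\lesssim m^{-1/2}.
\end{equation}
Cauchy--Schwarz bounds $D_mN_m^\top$ only by $m^{-\gamma/2}$. Its conditional
mean is smaller, and this is the source of the exponent $(1-\alpha)/3$.

\begin{lemma}[Cross term]\label{lem:cross}
$\|\E[D_mN_m^\top\mid\F_{s_m}]\|_1\lesssim m^{-\gamma}$ for $m\ge m_0$.
\end{lemma}

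\begin{proof}
Let $s=s_m$. For $t\ge s$ put $W_t=\sum_{j=s}^{t-1}\xi_j$ and
$c_t=\E[\delta_tW_t^\top\mid\F_s]$. The conditional mean in question equals
$-c_{s_{m+1}}/(a_m\eta_{s_{m+1}})$, so by \eqref{eq:scales} it suffices to show
that $\|c_t\|_1\lesssim1$. Expanding
$(\delta_t-\eta_ty_t)(W_t+\xi_t)^\top$ and conditioning first on $\F_t$ gives
\[
 c_{t+1}=(I-\eta_tH)c_t-\eta_t\,\E[R_tW_t^\top+y_t\xi_t^\top\mid\F_s],
 \qquad c_s=0.
\]
Now $\|R_t\|_2\|W_t\|_2\lesssim\eta_t\sqrt t\lesssim1$ and
$\|y_t\|_2\|\xi_t\|_2\lesssim1$. Hence
$\|c_{t+1}\|_1\le(1-\mu\eta_t)\|c_t\|_1+K\eta_t$, and \eqref{eq:contract}
finishes the proof.
\end{proof}

\subsection{Convergence Rate}

\begin{theorem}[Batch-means rate]\label{thm:bm}
Under (A1)--(A4), for every $\beta>\alpha/(1-\alpha)$ and large $n$,
\[
 \E\opnorm{\Sighat-V}\lesssim n^{-1/(2(\beta+1))}+n^{-\gamma/(\beta+1)}.
\]
For $\beta=(1+2\alpha)/(2(1-\alpha))$ the right side is $2n^{-(1-\alpha)/3}$.
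\end{theorem}

\begin{proof}
For $m_0\le m\le b$ let $Q_m=(N_m-D_m)(N_m-D_m)^\top$ and
$\overline Q_m=\E[Q_m\mid\F_{s_m}]$. Since
$\E[N_mN_m^\top\mid\F_{s_m}]=S$, \eqref{eq:sizes} and Lemma~\ref{lem:cross}
give
\[
 \|HY_mY_m^\top H-Q_m\|_1\lesssim m^{-1/2},\qquad
 \|Q_m-\overline Q_m\|_2\lesssim1,\qquad
 \|\overline Q_m-S\|_1\lesssim m^{-\gamma}.
\]
The matrix $Q_m$ is $\F_{s_{m+1}}$-measurable, so the $Q_m-\overline Q_m$ are
martingale differences. The blocks with $m<m_0$ have $\|Y_m\|_2\lesssim1$ and
total weight $O(1/b)$. Thus
\[
 \|H\Sighat H-S\|_1
 \lesssim\frac1b+\Bigl(\sum_{m\le b}w_m^2\Bigr)^{1/2}
 +\frac1b\sum_{m\le b}m^{-\min(\gamma,1/2)}
 \lesssim b^{-\min(\gamma,1/2)}.
\]
Multiply by $H^{-1}$ on both sides and use $b\asymp n^{1/(\beta+1)}$. The
stated $\beta$ has $\gamma=1/2$ and $\beta+1=3/(2(1-\alpha))$.
\end{proof}

\begin{remark}[Scope]\label{rem:A4}
Theorem~\ref{thm:bm} contains the rates in Theorem~4.4, Corollaries~4.5
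and~4.7, and Proposition~4.11 of \citet{nihuo}. For a fixed objective, its
proof needs (A4) only for the bound
$\|\delta_t\|_4+\|e_t\|_2\lesssim\eta_t^{1/2}$. Their display~(4.4) reads
$\E|e_t+R_t|^2\lesssim\E|\delta_t|^4\lesssim\eta_t^2$ in our notation, and
implies that bound. So the theorem also holds if their display is assumed in
place of (A4).
\end{remark}

\section{Minimax Rate}\label{sec:minimax}

The quadratic model $\cP_d$ of \citet{nihuo} is
\[
 F(x)=\tfrac12x^\top Hx,\qquad H\succ0,\qquad y_t=Hx_t+\xi_t,\qquad S=I.
\]
Here $\delta_t=x_t$, $e_t=R_t=0$ and $V=H^{-2}$. We allow any $d\ge1$ and any
centered noise law with covariance $I$ that satisfies (A3). We take
$\sigma^4\ge d(d+2)$, so that $\mathcal N(0,I)$ is included. For
$0<\mu<\Lambda$, let $\cP_d(\mu,\Lambda)$ be the subclass with
$\mu I\preceq H\preceq\Lambda I$. Its members satisfy (A1)--(A4).

From now on, sums over $t$ run from $0$ to $n-1$. Define
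\[
 T=\sum_t\eta_t\asymp n^{1-\alpha},\qquad
 G=\frac1T\sum_tx_tx_t^\top,\qquad M=\frac1T\sum_t\xi_tx_t^\top.
\]

\subsection{The Gram Matrix}

\begin{lemma}[Gram matrix]\label{lem:gram}
On $\cP_d(\mu,\Lambda)$ we have
$\|M\|_2+\|G-\frac12H^{-1}\|_2\lesssim T^{-1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: Square and sum.} This step uses only (A1)--(A4). With
$U_t=\delta_t\delta_t^\top$, the update gives
\[
 y_t\delta_t^\top+\delta_ty_t^\top-\eta_tS
 =\frac{U_t-U_{t+1}}{\eta_t}+\eta_t(\xi_t\xi_t^\top-S)
 +\eta_t(y_ty_t^\top-\xi_t\xi_t^\top).
\]
We sum each term on the right and take $L^2$ norms. The first sum is
$O(1+\log n)$ by \eqref{eq:tele}, since $\|U_t/\eta_t\|_2\lesssim1$ by
Lemma~\ref{lem:mom}. The second is $O(1)$ by orthogonality, since
$\sum\eta_t^2\lesssim1$. Lemma~\ref{lem:mom} also gives
$\|y_ty_t^\top-\xi_t\xi_t^\top\|_2\lesssim\eta_t^{1/2}$, so the third is at
most a constant times
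$\sum\eta_t^{3/2}\le(T\sum\eta_t^2)^{1/2}\lesssim\sqrt T$. Hence
\begin{equation}\label{eq:energy}
 \Bigl\|\frac1T\sum_t(y_t\delta_t^\top+\delta_ty_t^\top)-S\Bigr\|_2
 \lesssim T^{-1/2}.
\end{equation}

\emph{Step 2: Solve for $G$.} By orthogonality,
$\|TM\|_2^2=d\sum\E|x_t|^2\lesssim T$. Substituting $y_t=Hx_t+\xi_t$ in
\eqref{eq:energy} therefore gives $\|HX+XH\|_2\lesssim T^{-1/2}$ for
$X=G-\frac12H^{-1}$. In an orthonormal eigenbasis of $H$, with eigenvalues
$h_i$, the entries of $HX+XH$ are $(h_i+h_j)X_{ij}$. So
$2\mu|X|\le|HX+XH|$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
For large $n$, every estimator $\Vhat$ satisfies
\[
 \sup_{\cP_d(\mu,\Lambda)}\E\opnorm{\Vhat-V}
 \ge\frac3{16\Lambda^3}\sqrt{\frac{\mu}{dT}}.
\]
\end{theorem}

\begin{proof}
Take standard Gaussian noise, and write $\E_h$ for expectation when $H=hI$.
The trajectory has density proportional to
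$\exp(-\frac12\sum|y_t-hx_t|^2)$, with a normalizing constant free of $h$.
Under $h$, the log-likelihood ratio of $h+\epsilon$ to $h$ is therefore
\[
 \ell=\epsilon\sum_t\langle\xi_t,x_t\rangle-\frac{\epsilon^2}2\sum_t|x_t|^2.
\]
Let $J(h)=\E_h\sum|x_t|^2$, and suppose that $\epsilon>0$ and
$4\epsilon^2J(h)\le1$. By orthogonality,
$\E_h|\ell|\le\epsilon\sqrt{J(h)}+\epsilon^2J(h)/2\le5/8$. Hence
$\E_h\min(1,e^\ell)\ge1-\E_h|\ell|\ge3/8$. Bounding both densities below by
their minimum and using the triangle inequality, we get
\begin{equation}\label{eq:two}
 \E_h\opnorm{\Vhat-h^{-2}I}+\E_{h+\epsilon}\opnorm{\Vhat-(h+\epsilon)^{-2}I}
 \ge\tfrac38\bigl(h^{-2}-(h+\epsilon)^{-2}\bigr).
\end{equation}
By Lemma~\ref{lem:gram}, $J(\mu)=T\,\E_\mu\tr G\le dT/\mu$ for large $n$. So we
may take $h=\mu$ and $\epsilon=\frac12\sqrt{\mu/(dT)}$. For large $n$ we also
have $\mu+\epsilon\le\Lambda$, and the right side of \eqref{eq:two} is then at
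least $\frac34\epsilon/\Lambda^3$. One of the two risks is at least half of
this.
\end{proof}

With $\mu=1$ and $\Lambda=2$, the bound is at least $c\,n^{-(1-\alpha)/2}$ for
a constant $c=c(d,\eta_0,\alpha)>0$, as in Theorem~5.3 of \citet{nihuo}.

\subsection{The Matching Upper Bound}

\begin{theorem}[Minimax rate]\label{thm:minimax}
On $\cP_d(\mu,\Lambda)$ we have $\E\opnorm{4G^2-V}\lesssim T^{-1/2}$.
Consequently,
\[
 \inf_{\Vhat}\ \sup_{\cP_d(\mu,\Lambda)}\E\opnorm{\Vhat-V}
 =\Theta\bigl(n^{-(1-\alpha)/2}\bigr).
\]
\end{theorem}

\begin{proof}
With $X=2G-H^{-1}$ we have $4G^2-V=XH^{-1}+H^{-1}X+X^2$. Its expected norm is
at most $2\|X\|_2/\mu+\|X\|_2^2\lesssim T^{-1/2}$ by Lemma~\ref{lem:gram}.
Theorem~\ref{thm:lower} gives the other direction.
\end{proof}

\subsection{Trajectory Regression}

The minimax rate is now proved. We next show that the estimator of Ni and Huo
attains it too. Let $\bar x,\bar y,\bar\xi$ denote averages over $0\le t<n$.
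Their estimator is
$\Vhat^{\mathrm{reg}}=\widehat H^{-1}\widehat S\widehat H^{-1}$, where
\begin{align*}
 \widehat H&=\Bigl(\sum_t(y_t-\bar y)(x_t-\bar x)^\top\Bigr)
 \Bigl(\sum_t(x_t-\bar x)(x_t-\bar x)^\top\Bigr)^{-1},\\
 \widehat S&=\frac1n\sum_t(y_t-\widehat Hx_t)(y_t-\widehat Hx_t)^\top.
\end{align*}
Let $\Vhat^{\mathrm{cut}}$ equal $\Vhat^{\mathrm{reg}}$ when the latter is
defined and has operator norm at most $\sqrt T$, and let it be $0$ otherwise.

\begin{theorem}[Regression rate]\label{thm:reg}
On $\cP_d(\mu,\Lambda)$, for large $n$,
\[
 \E\opnorm{\Vhat^{\mathrm{cut}}-V}\lesssim n^{-(1-\alpha)/2},\qquad
 \Pr(\Vhat^{\mathrm{cut}}\ne\Vhat^{\mathrm{reg}})\lesssim n^{-(1-\alpha)}.
\]
\end{theorem}

\begin{proof}
Put $\Delta=\widehat H-H$ and $S_n=n^{-1}\sum\xi_t\xi_t^\top$. Substituting
$y_t=Hx_t+\xi_t$ gives
\begin{equation}\label{eq:ols}
 \Delta=\bigl(M-\tfrac nT\bar\xi\bar x^\top\bigr)
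 \bigl(G-\tfrac nT\bar x\bar x^\top\bigr)^{-1},\qquad
 \widehat S=S_n+\tfrac Tn(\Delta G\Delta^\top-M\Delta^\top-\Delta M^\top).
\end{equation}
Let $\Gamma=\frac12H^{-1}\succeq I/(2\Lambda)$, and collect all errors in
\[
 Z=|G-\Gamma|+|M|+|S_n-S|+\tfrac nT(|\bar x|^2+|\bar\xi|^2).
\]
Lemma~\ref{lem:gram}, (A3) and the $L^4$ bound in \eqref{eq:avg} give
$\|Z\|_2\lesssim T^{-1/2}$.

Suppose $Z\le z_0:=\min(1,\mu)/(8\Lambda)$. The matrix inverted in
\eqref{eq:ols} is then at least $I/(4\Lambda)$, so
$|\Delta|\le4\Lambda Z\le\mu/2$. It follows that
$\opnorm{\widehat H^{-1}}\le2/\mu$, that
$|\widehat H^{-1}-H^{-1}|=|\widehat H^{-1}\Delta H^{-1}|\lesssim Z$, and that
$|\widehat S-S|\lesssim Z$. Thus $|\Vhat^{\mathrm{reg}}-V|\lesssim Z$, and for
large $n$ the cutoff is inactive.

The event $Z>z_0$ has probability $O(1/T)$ by Chebyshev's inequality, and on it
the error of $\Vhat^{\mathrm{cut}}$ is at most $\sqrt T+\mu^{-2}$. Each of the
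two events therefore contributes $O(T^{-1/2})$ to the risk.
\end{proof}

\begin{remark}[No knowledge of the spectrum]
Neither $4G^2$ nor $\Vhat^{\mathrm{cut}}$ involves $\mu$, $\Lambda$ or
$\sigma$. Both therefore have expected error $O(n^{-(1-\alpha)/2})$ at
\emph{every} member of $\cP_d$, and the unmodified $\Vhat^{\mathrm{reg}}$ has
this rate in probability. All three are functions of running sums that occupy
$O(d^2)$ memory.
\end{remark}

\subsection{General Objectives}

The lower bound passes to every class containing $\cP_d(\mu,\Lambda)$. For the
upper bound we estimate $S$ by $n^{-1}\sum y_ty_t^\top$, because the residuals
$y_t-\widehat Hx_t$ are not centered when $x^*\ne0$.

\begin{proposition}[Beyond quadratics]\label{prop:general}
Assume (A1)--(A4) and $S\succeq\lambda I$ with $\lambda>0$. Let
$\Vhat=\widehat H^{-1}(n^{-1}\sum y_ty_t^\top)\widehat H^{-\top}$, replaced by
$0$ if it is undefined or has operator norm above $1+\sigma^2/\mu^2$. Then
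$\E\opnorm{\Vhat-V}\lesssim n^{-(1-\alpha)/2}$, with a constant that also
depends on $\lambda$.
\end{proposition}

\begin{proof}
In the definitions of $G,M,\bar x,\bar\xi$, replace $x_t$ by $\delta_t$ and
$\xi_t$ by $\xi_t+e_t+R_t$. The formula for $\Delta$ in \eqref{eq:ols} still
holds. The $\xi_t+e_t$ are martingale differences bounded in $L^4$, and
$\|R_t\|_2\lesssim\eta_t$. With \eqref{eq:avg}, this gives
\[
 \|TM\|_1\lesssim\sqrt T+\sum\eta_t^{3/2}\lesssim\sqrt T,\qquad
 \|n\bar\xi\|_2\lesssim\sqrt n+T\lesssim\sqrt n,\qquad
 \|n\bar x\|_2\lesssim\sqrt n.
\]
Let $\Gamma=\int_0^\infty e^{-rH}Se^{-rH}\,dr\succeq\lambda I/(2\Lambda)$,
which solves $H\Gamma+\Gamma H=S$. By \eqref{eq:energy} and Step~2 of
Lemma~\ref{lem:gram} with $X=G-\Gamma$, we get
$\|G-\Gamma\|_1\lesssim T^{-1/2}$. Finally, redefine
$S_n=n^{-1}\sum y_ty_t^\top$. Then
$\|S_n-S\|_1\lesssim n^{-1/2}+n^{-1}\sum\eta_t^{1/2}\lesssim T^{-1/2}$.

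With these definitions, $\E Z\lesssim T^{-1/2}$. If $Z$ is below a small
constant, the previous proof bounds the error before the cutoff by $KZ\le1$.
The cutoff is then inactive, since $\opnorm{V}\le\sigma^2/\mu^2$. Otherwise
the error is at most $1+2\sigma^2/\mu^2\lesssim Z$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{The minimax rate.}
The theorem, the regression estimator of $V$, and the use of Le~Cam's two-point
method with nearby curvatures are due to \citet{nihuo}. \citet{bns} give a
scalar version of the lower bound on a compact interval of curvatures, again
through relative entropy and Pinsker's inequality. Our pair of hypotheses is
the isotropic version of theirs. Our saving on the lower bound is modest; the
main simplification is in the upper bounds.

\paragraph{Batch means.}
\citet{chen} introduced batch-means estimation of $V$ for SGD with decreasing
steps. \citet{zhu} made it online and proved the general rate
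$n^{-(1-\alpha)/4}$. The sharper exponent appears in their work for scalar mean
estimation. The de-biased estimator of \citet{wei} attains
$n^{-(1-\alpha)/2}\sqrt{\log n}$ in root mean square for general objectives,
under eighth-moment conditions of the same type as (A3) and (A4).

\paragraph{Origins of the tools.}
The summation by parts in \eqref{eq:linear} is a standard device for averaged
SGD \citep{moulines}. Squaring the update to relate $y_t\delta_t^\top$ to the
noise covariance is also known. For stationary SGD with constant steps, the
expectation of that identity is the first fluctuation--dissipation relation of
\citet{yaida}. Almost sure convergence of normalized Gram matrices is the
quadratic strong law of \citet{pelletier}, and least-squares slope estimation
along a Robbins--Monro path was analyzed by \citet{lai}. Estimating $H^{-1}$ by
$2G$ is the analogue of the classical moment estimator for an
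Ornstein--Uhlenbeck drift. What we add is the observation that the pathwise
identity has an $L^2$ error of exactly the order needed for the minimax
theorem. No result from these papers is assumed in our proofs.

\section{Discussion}\label{sec:discussion}

We show that each correction listed in the introduction replaces a statement
that fails as printed.

\subsection{Why the Hessians Must Be Restricted}

Theorem~5.4 of \citet{nihuo} takes the supremum over all of $\cP_d$. That
minimax risk is infinite for every $n$. Indeed, for fixed $n$ the function
$J(h)$ is a polynomial, so \eqref{eq:two} applies with $\epsilon=h$ for all
small $h>0$. Its right side is then $9/(32h^2)$, which is unbounded. This also
proves their lower bound over $\cP_d$ for every $n$, large or not.

\subsection{Why Regression Needs a Cutoff}

\begin{proposition}
Consider any member of $\cP_d$ with Gaussian noise, and let $n>4d$. Then
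$\E\opnorm{\Vhat^{\mathrm{reg}}-V}=\infty$, where an undefined estimator counts
as infinite.
\end{proposition}

\begin{proof}
Since $(x_1,\dots,x_{n-1})$ has a density, almost surely the centered Gram
matrix is invertible, $x_{n-1}\ne\bar x$, and the $2d$ vectors $(x_t,y_t)$ with
$t=1,3,\dots,4d-1$ span $\R^{2d}$. Condition on such a path. Then $w=y_{n-1}$
has a positive continuous density, and $\widehat H=A+wv^\top$ with $A$ and
$v\ne0$ fixed. The matrix $\widehat S$ is continuous in $w$. It is invertible
for every $w$, because $z^\top\widehat Sz=0$ makes $(-\widehat H^\top z,z)$
orthogonal to the spanning vectors.

If $\widehat H$ is singular for every $w$, we are done. Otherwise translate $w$
so that $A$ is invertible. Then
\[
 v^\top\widehat H^{-1}=\frac{v^\top A^{-1}}{1+v^\top A^{-1}w},
\]
so $\widehat H^{-1}$ is not locally integrable in $w$. Since
$\widehat H^{-1}=\widehat S^{-1}\widehat H\,\Vhat^{\mathrm{reg}}$ and
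$\widehat S^{-1}\widehat H$ is locally bounded, neither is
$\Vhat^{\mathrm{reg}}$.
\end{proof}

\subsection{Why Noise Away from the Optimum Must Be Controlled}

Let $d=1$, $\eta_0=1$ and $f(x,\zeta)=\frac12(1+\zeta')x^2+\zeta''x$. Here
$\zeta'$ is centered with infinite variance, and $\zeta''$ is an independent
standard Gaussian. Then $F(x)=x^2/2$ and $\xi_t=\zeta_t''$, so all five
assumptions of \citet{nihuo} hold. For large $n$, the iterate $x_n$ enters
$Y_b$ with a nonzero coefficient, and $x_{n-1}\ne0$ almost surely. Given all
other variables, $Y_b$ is thus a nonconstant affine function of
$\zeta'_{n-1}$. Hence $\E Y_b^2=\infty$, and their batch-means estimator has
infinite risk.

\section{Conclusion}\label{sec:conclusion}

Both rates of \citet{nihuo} come from the telescoping identity
\eqref{eq:tele}. The choice $U_t=\delta_t$ gives the batch-means rate, and the
choice $U_t=\delta_t\delta_t^\top$ gives the minimax rate. Two questions are
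not settled here.
\begin{enumerate}[(1)]
\item \textbf{Unbounded curvature.} Uniformity fails as $H$ approaches zero. We
have not determined whether the upper bound $H\preceq\Lambda I$ can be dropped
from the supremum in the minimax statement.
\item \textbf{Singular noise.} Proposition~\ref{prop:general} uses $S\succ0$ to
invert $\Gamma$, whereas Theorem~\ref{thm:bm} needs no such condition. A
singular $S$ would call for a regularized regression.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Belomestny et~al.(2026)]{bns}
Belomestny, D., Naumov, A. and Samsonov, S. (2026).
Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic
gradient descent. arXiv:2611.01155.

\bibitem[Chen et~al.(2020)]{chen}
Chen, X., Lee, J.~D., Tong, X.~T. and Zhang, Y. (2020).
Statistical inference for model parameters in stochastic gradient descent.
\emph{Ann. Statist.} \textbf{48} 251--273.

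\bibitem[Lai and Robbins(1981)]{lai}
Lai, T.~L. and Robbins, H. (1981).
Consistency and asymptotic efficiency of slope estimates in stochastic
approximation schemes. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{56} 329--360.

\bibitem[Moulines and Bach(2011)]{moulines}
Moulines, E. and Bach, F. (2011).
Non-asymptotic analysis of stochastic approximation algorithms for machine
learning. \emph{Advances in Neural Information Processing Systems} \textbf{24}.

\bibitem[Ni and Huo(2026)]{nihuo}
Ni, Y. and Huo, X. (2026).
Online covariance estimation in averaged SGD: Improved batch-means rates and
minimax optimality via trajectory regression. arXiv:2604.10814.

\bibitem[Pelletier(1998)]{pelletier}
Pelletier, M. (1998).
On the almost sure asymptotic behaviour of stochastic algorithms.
\emph{Stochastic Process. Appl.} \textbf{78} 217--244.

\bibitem[Polyak and Juditsky(1992)]{polyak}
Polyak, B.~T. and Juditsky, A.~B. (1992).
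Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.} \textbf{30} 838--855.

\bibitem[Ruppert(1988)]{ruppert}
Ruppert, D. (1988).
Efficient estimations from a slowly convergent Robbins--Monro process.
Technical report, Cornell University.

\bibitem[Wei et~al.(2026)]{wei}
Wei, Z., Zhu, W., Lyu, J. and Wu, W.~B. (2026).
Refining covariance matrix estimation in stochastic gradient descent through
bias reduction. \emph{AISTATS 2026}. arXiv:2604.21203.

\bibitem[Yaida(2018)]{yaida}
Yaida, S. (2018).
Fluctuation-dissipation relations for stochastic gradient descent.
arXiv:1810.00004.

\bibitem[Zhu et~al.(2023)]{zhu}
Zhu, W., Chen, X. and Wu, W.~B. (2023).
Online covariance matrix estimation in stochastic gradient descent.
\emph{J. Amer. Statist. Assoc.} \textbf{118} 393--404.

\end{thebibliography}
\end{document}
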